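\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{How much within-subject dependence can expectile regression\\ with fixed-effects tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
With $n$ subjects and $m$ periods, the within-estimator is $\sqrt{nm}$-consistent as soon as the errors have a bounded covariance matrix. We ask whether expectile regression with fixed-effects (ERFE) has the same property. It fails at every level $\tau\neq1/2$, and no other estimator restores it. Even with smooth errors and exactly uncorrelated scores, the worst-case error is of order $m^{-1/2}$ however large $n$ is. For a balanced regressor with values $\pm1$ and score covariance at most $\sigma^2I$, the minimax error is asymptotically $\sigma|2\tau-1|/\{2\tau(1-\tau)\sqrt m\}$, and ERFE attains it. When the scores are martingale differences, ERFE can still have a bias of order $m^{-1/2}$, but this bias is now avoidable. We construct a forward within-transformation whose estimator converges at the rate $(nm)^{-1/2}+m^{-1-s/2}$ for error densities of smoothness $s$, and gives valid inference when $n=o(m^{1+s})$. No mixing or stationarity is needed. Up to a power of $\log n$, this rate cannot be improved even for independent errors.
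\end{abstract}

\section{Introduction}

The linear fixed-effects model asks little of the data. The individual effects may be related to the regressors in any way, and the dependence among the errors of a subject matters only through their covariance matrix. If that matrix is bounded, the error of the within-estimator is of order $(nm)^{-1/2}$.

Barry, Oualkacha and Charpentier (2021) carried the within-transformation over to the expectile regression of Newey and Powell (1987). Their conditions for the resulting ERFE estimator are in the same spirit, since within-subject dependence enters only through the covariance of the asymmetrically weighted errors. In this paper, we ask whether such a condition is enough for any estimator of an expectile slope and, if it is not, what should replace it.

Earlier work on nonlinear fixed-effects models lies on either side of this question. The large-$m$ theory assumes independence or weak dependence over time, and finds a bias of order $1/m$ (Hahn and Newey, 2004; Hahn and Kuersteiner, 2011; Dhaene and Jochmans, 2015). Its quantile counterpart was developed by Kato et al.\ (2012) and Galvao et al.\ (2020). The latest results allow $n=o(m^3)$ under serial independence (Arellano et al., 2026; Chiang and Wu, 2026), and bounded $n/m$ for stationary panels with decaying dependence (Chiang and Wu, 2026). On the other side, Rosen (2012) and Khan and Tamer (2026) ask what a quantile restriction identifies for fixed $m$, including the case of unrestricted dependence. We know of no result on the accuracy that a covariance bound, or a martingale condition alone, permits in the expectile model.

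We make four contributions:
i.\ a finite-sample risk bound for ERFE under a covariance bound;
ii.\ a matching lower bound for all estimators, with the sharp constant, which shows that additional subjects do not improve the rate;
iii.\ an estimator that removes the incidental parameter bias to any order allowed by the smoothness of the errors, assuming only martingale dependence, together with a nearly matching lower bound;
iv.\ an example with identically distributed errors and martingale difference scores in which the bias of ERFE is of exact order $m^{-1/2}$. The example shows that Theorem~1 of Barry et al.\ (2021) needs a further dependence condition, however slowly $n$ grows.

Our estimator draws on three existing ideas. Choosing instruments recursively so that they stay predictable is the principle of online debiasing (Deshpande et al., 2018; Khamaru et al., 2021). There it corrects for adaptively chosen regressors, whereas here the regressors are fixed and the expectile weights are adaptive. Flattening a moment in a nuisance parameter is the aim of higher-order orthogonality (Mackey et al., 2018; Bonhomme et al., 2026). We achieve it for a kinked score along a single dependent path. Rounding a preliminary estimator is Le Cam's device (van der Vaart, 1998, Section 5.7).

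Section~\ref{s:model} presents the model and the new estimator. Section~\ref{s:asym} gives the upper and lower bounds, Section~\ref{s:ex} the example, and Section~\ref{s:con} our conclusions. All proofs are in the \textbf{Supplementary} material.

\section{Models and Methods}\label{s:model}

\subsection{Expectile regression with fixed-effects}

Fix $\tau\in(0,1)$, and let $\psi(t)=|\tau-\mathbf 1(t\le0)|$ and $\varphi(t)=\psi(t)t$. The $\tau$-expectile of $Y$ is the root $\mu$ of $\E\varphi(Y-\mu)=0$. The model is
\begin{equation}\label{model}
y_{ij}=x_{ij}\T\beta+\alpha_i+\eps_{ij},\qquad \E g_{ij}=0,\qquad g_{ij}=\varphi(\eps_{ij}),
\end{equation}
for $i\le n$ and $j\le m$. The regressors $x_{ij}\in\mathbb R^p$ are nonrandom, and $\alpha\in\mathbb R^n$ is an unrestricted parameter. We call the $g_{ij}$ the scores. The ERFE estimator $(\widehat\beta,\widehat\alpha)$ minimizes the sum of the losses $\psi(t)t^2$ over all residuals $t$.

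Let $X$ be the stacked design, $Z$ the subject incidence matrix, and $X^*$ the design after subtracting ordinary subject means. Put $Q=X^{*\mathsf T}X^*/(nm)$ and $\norm{v}_Q^2=v\T Qv$. Unmarked norms are Euclidean or Frobenius. We also write
\[
a=\min(\tau,1-\tau),\qquad k_\tau=\frac1{2\tau(1-\tau)},\qquad c_\tau=\frac{|2\tau-1|}{2\tau(1-\tau)}.
\]
All difference quotients of $\varphi$ lie in $[a,1-a]$. The reciprocals of this interval form $[k_\tau-c_\tau,k_\tau+c_\tau]$.

\subsection{The forward within-transformation}

Consider one subject. An estimating function $\sum_jz_jw_j(y_j-x_j\T\beta-\alpha)$, with weights $w_j=\psi(\eps_j)$, is free of $\alpha$ when $\sum_jw_jz_j=0$. ERFE obtains this balance by subtracting a weighted mean from $x_j$. Each instrument $z_j$ then depends on the signs of all the errors, so it can be correlated with the score that it multiplies. We settle for approximate balance and use past signs only.

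\begin{algo}[Forward within-transformation]\label{alg1}
The input is a block $\cB=\{j_0+1,\dots,j_1\}$, nonrandom nonzero vectors $u_j$, nonrandom nominal instruments $\bar z_j$, a nominal weight $d\in[a,1-a]$, and weights $w_j\in[a,1-a]$. Set $R_{j_0}=0$,
\[
\gamma=4a^{-2}\max_{j\in\cB}\norm{u_j}^2,\qquad G_j=\gamma I+\sum_{k\in\cB,\,k>j}u_ku_k\T .
\]
For $j\in\cB$ in increasing order, compute
\[
z_j=\bar z_j-a^{-1}R_{j-1}G_j^{-1}u_j,\qquad R_j=R_{j-1}+(w_jz_j-d\bar z_j)u_j\T .
\]
\end{algo}

The matrix $R_j$ records the imbalance so far, and $G_j^{-1}$ spreads its correction over the remaining periods. The instrument $z_j$ uses only the weights before period $j$.

\begin{lemma}\label{lem1}
For every sequence of weights,
\[
\Big\lVert\sum_{j\in\cB}w_jz_ju_j\T-d\sum_{j\in\cB}\bar z_ju_j\T\Big\rVert^2\le5\gamma\sum_{j\in\cB}\norm{\bar z_j}^2,
\qquad
\sum_{j\in\cB}\norm{z_j-\bar z_j}^2\le\frac{20}{a^2}\sum_{j\in\cB}\norm{\bar z_j}^2 .
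\]
\end{lemma}

For bounded inputs the imbalance is thus $O(\sqrt m)$ on every path. This replaces the law of large numbers for the weights that mixing would provide.

\subsection{The forward estimator}

Fix a smoothness index $s\ge0$, and set $r=\lceil s\rceil+1$, $J=r(r-1)$ and $h=m^{-1/2}$. Fix $\kappa\in(0,1/(J+1))$ and let $\ell=\lfloor\kappa m\rfloor$. Cut the periods, in time order, into a pilot block of length $\ell$, a main block $\cB_0$, and blocks $\cB_1,\dots,\cB_J$ of length $\ell$. Let $\bar x_i$ be the mean of $x_{ij}$ over $\cB_0$, and put
\[
\dot x_{ij}=x_{ij}-\bar x_i,\qquad Q_i=\sum_{j\in\cB_0}\dot x_{ij}\dot x_{ij}\T,\qquad Q_\bullet=\sum_{i=1}^nQ_i .
\]
For a polynomial $F$, write $\nabla F(t)=\{F(t)-F(0)\}/t$.

\begin{algo}[Statistic $T_i(b,d)$ for a trial slope $b$]\label{alg2}
The index $i$ is omitted.
\begin{enumerate}
\item Let $\tilde\alpha$ be the sample $\tau$-expectile of $y_j-x_j\T b$ over the pilot block. For $j>\ell$, put $\tilde\eps_j=y_j-x_j\T b-\tilde\alpha$ and $w_j=\psi(\tilde\eps_j)$. Let $P_j$ be the polynomial of degree at most $r$ that equals $\varphi(\tilde\eps_j-ht)$ at $t=0,\dots,r$.
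\item Run Algorithm~\ref{alg1} on $\cB_0$ with $u_j=(1,\dot x_j\T)\T$ and $\bar z_j=\dot x_j$. Set $F_0=\sum_{j\in\cB_0}z_jP_j$.
\item For $l=1,\dots,J$, run Algorithm~\ref{alg1} on $\cB_l$ with $u_j=\bar z_j=1$, and set
\[
N_l=\frac1{hd\ell}\sum_{j\in\cB_l}z_jP_j,\qquad F_l=F_{l-1}+N_l\,\nabla F_{l-1}.
\]
\item Return $T_i(b,d)=F_J(0)/d$.
\end{enumerate}
\end{algo}

The variable $t$ stands for the unknown error of the pilot, in units of $h$. At its true value, each term added in step 3 has mean nearly zero. Because $N_l(t)$ is close to $N_l(0)-t$, that term also nearly cancels the leading coefficient of $F_{l-1}$. The final polynomial is almost constant, so it can be evaluated at zero.

Let $\widehat d$ be the average of $\psi$ over the ERFE residuals, rounded down to the grid $a+(n^{-1/2}+m^{-1/3})\mathbb Z$. Start from $\beta^{(0)}=\widehat\beta$. For $k=1,\dots,r$, let $b_k$ be a nearest point to $\beta^{(k-1)}$ in the grid $\{h^k+(nm)^{-1/2}\}\mathbb Z^p$, and put
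\[
\beta^{(k)}=b_k+Q_\bullet^{-1}\sum_iT_i(b_k,\widehat d).
\]
The \emph{forward estimator} is $\check\beta=\beta^{(r)}$. We estimate its covariance by
\[
\widehat V=Q_\bullet^{-1}\Big(\sum_i\widehat U_i\widehat U_i\T\Big)Q_\bullet^{-1},\qquad
\widehat U_i=T_i(b_r,\widehat d)-Q_i(\check\beta-b_r).
\]
Given $\widehat\beta$, the cost is linear in $nm$. At $\tau=1/2$, $\check\beta$ is the ordinary within-estimator on $\cB_0$.

\section{Asymptotics}\label{s:asym}

\subsection{Scores with bounded covariance}

We begin with two conditions.

\medskip\noindent\textbf{A1}. Subjects are independent, and $\Sigma_i=\operatorname{Var}(g_{i1},\dots,g_{im})\preceq\sigma^2I_m$ for all $i$.

\medskip\noindent\textbf{A2}. The matrix $Q$ is nonsingular.

\medskip
These are Gauss--Markov conditions for the scores. \textbf{A1} holds, for instance, for uncorrelated scores with variances at most $\sigma^2$.

\begin{theorem}\label{th1}
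Under \textbf{A1}--\textbf{A2}, for all $n$ and $m$,
\[
\big(\E\norm{\widehat\beta-\beta}_Q^2\big)^{1/2}\le\frac{c_\tau\sigma}{\sqrt m}+\frac\sigma a\sqrt{\frac p{nm}} .
\]
\end{theorem}

At $\tau=1/2$ the first term vanishes and we recover the usual bound for the within-estimator. At other levels that term does not decrease with $n$. Our next result shows that this is unavoidable. For $\delta\in\mathbb R^p$, let $\operatorname{osc}(\delta)=\frac12\max_{i,j,k}(x_{ij}-x_{ik})\T\delta$.

\begin{theorem}\label{th2}
Let $\tau\ne1/2$, $\sigma>0$ and $\eta\in(0,1)$. There are constants $m_0(\tau,\eta)$ and $c'(\tau)>0$ with the following property. Take any $n$, any design, any $\beta$, and any $\delta$ such that either
\begin{enumerate}
\item[(i)] $m\ge m_0$ and $\operatorname{osc}(\delta)\le(1-\eta)c_\tau\sigma/\sqrt m$, or
\item[(ii)] $m\ge2$ and $\operatorname{osc}(\delta)\le c'\sigma/\sqrt m$.
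\end{enumerate}
Then there are two error laws satisfying \eqref{model} and \textbf{A1}, one for each slope $\beta\pm\delta$, such that every estimator $\tilde\beta$ satisfies, in every norm,
\[
\max_\pm\sup_\alpha\E_{\pm,\alpha}\norm{\tilde\beta-(\beta\pm\delta)}\ge\norm\delta,\qquad
\max_\pm\sup_\alpha\Prob_{\pm,\alpha}\big\{\norm{\tilde\beta-(\beta\pm\delta)}\ge\norm\delta\big\}\ge\tfrac12 .
\]
In case (ii), every $\Sigma_i$ is diagonal. The errors, their conditional densities given the past, and each derivative of these densities are bounded uniformly in $n$ and $m$. If the suprema are restricted to $|\alpha_i|\le H+\max_j|x_{ij}\T\delta|$, both bounds hold after multiplication by $1-\pi k_\tau\sigma H^{-1}\sqrt{n/m}$.
\end{theorem}

If $\norm{x_{ij}}\le M$, then $\operatorname{osc}(\delta)\le M\norm\delta$. Every bounded design therefore has a worst-case error of order at least $m^{-1/2}$, which is the rate available from a single subject. When $n=o(m)$, the regime usually regarded as free of incidental parameter bias, bounded individual effects suffice for this conclusion.

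\begin{corollary}\label{cor1}
Let $\tau\neq1/2$, $p=1$, $x_{ij}=\pm1$ and $\sum_jx_{ij}=0$. As $n,m\to\infty$ at any relative rate,
\[
\sqrt m\,\inf_{\tilde\beta}\,\sup\big\{\E(\tilde\beta-\beta)^2\big\}^{1/2}\longrightarrow\frac{\sigma|2\tau-1|}{2\tau(1-\tau)},
\]
where the supremum is over $\beta$, $\alpha$ and the error laws satisfying \eqref{model} and \textbf{A1}. The ERFE estimator attains this limit.
\end{corollary}

A small calculation shows where the constant comes from. In the design of Corollary~\ref{cor1}, let $\xi_i$ be fair signs and take the scores $g^\pm_{ij}=\sigma h\xi_i(x_{ij}\pm1)$. Inverting $\varphi$ gives
\[
\eps_{ij}^+-\eps_{ij}^-=2\sigma hk_\tau\{\xi_i-(2\tau-1)x_{ij}\}.
\]
The first term is absorbed by the individual effect, and the second is a change of slope of size $2c_\tau\sigma/\sqrt m$. These scores satisfy \textbf{A1} only with $2\sigma^2$ in place of $\sigma^2$. The proof of Theorem~\ref{th2} removes that loss and makes the errors smooth.

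\subsection{Scores that are martingale differences}

Let $\E_{j-1}$ denote expectation given the earlier errors of the same subject. The constants below do not depend on $i,j,n$ or $m$.

\medskip\noindent\textbf{B1}. Subjects are independent, $\E_{j-1}g_{ij}=0$, $\E_{j-1}g_{ij}^2\ge\sigma_0^2>0$, and $\E_{j-1}|g_{ij}|^q\le M_q$ for every $q\ge2$.

\medskip\noindent\textbf{B2}. The conditional density of $\eps_{ij}$ given the earlier errors is bounded by $L$. If $s>0$, its derivative of order $\lceil s\rceil-1$ is H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

\medskip\noindent\textbf{B3}. $\norm{x_{ij}}\le M$ and $Q_\bullet\succeq\lambda_0nmI_p$, with $\lambda_0>0$.

\medskip
Condition \textbf{B1} says that the $\tau$-expectile of the error remains zero given its past. It implies \textbf{A1}. Subject to the stated bounds, the scale and the shape of the error may depend on the whole past in any way. Condition \textbf{B3} allows trends and one-time treatment switches.

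\begin{theorem}\label{th3}
Consider any sequence of models satisfying \textbf{B1}--\textbf{B3}, with $m\to\infty$.
\begin{enumerate}
\item[(i)] For arbitrary $n$, $\ \check\beta-\beta=O_p\{(nm)^{-1/2}+m^{-1-s/2}\}$.
\item[(ii)] If $n\to\infty$ and $n=o(m^{1+s})$, then $\widehat V^{-1/2}(\check\beta-\beta)\xrightarrow{d}\mathcal N(0,I_p)$.
\item[(iii)] If, in addition to the conditions of (ii), $\E_{j-1}\psi(\eps_{ij})$ equals a common constant $d^\circ$, then
\[
\check\beta-\beta=(d^\circ Q_\bullet)^{-1}\sum_i\sum_{j\in\cB_0}\dot x_{ij}g_{ij}+o_p\{(nm)^{-1/2}\}.
\]
\end{enumerate}
\end{theorem}

Part (iii) covers location-scale models with i.i.d.\ innovations. The covariance of its leading term is the sandwich formula of Barry et al.\ (2021) for the periods in $\cB_0$. In those models, the only first-order cost of the forward estimator is the fraction $(J+1)\kappa$ of reserved periods, which can be taken as small as desired.

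\begin{theorem}\label{th4}
Let $\tau\ne1/2$, $s\ge0$, and $x_{ij}=\mathbf 1(j\text{ even})$. For suitable constants in \textbf{B1}--\textbf{B3} there is $c>0$ such that the following holds for all $n$ and all large $m$. Every estimator errs by at least
\[
c\big\{(nm)^{-1/2}+(m\log 2n)^{-1-s/2}\big\}
\]
with probability at least $1/4$, in some model that satisfies \textbf{B1}--\textbf{B3} and has independent errors.
\end{theorem}

Up to a power of $\log n$, martingale difference scores thus permit the same rate as independent errors. By Theorem~\ref{th2}(ii), uncorrelated scores permit only the rate of a single subject, whatever the smoothness.

\section{An example}\label{s:ex}

It remains to see whether ERFE itself benefits from the martingale condition.

\subsection{Design}

Let $m$ be even and $x_{ij}=(-1)^j$. Let the $\zeta_{ij}$ be i.i.d.\ with mean zero, variance $\sigma^2$, and an infinitely differentiable density whose compact support excludes zero. Let the $\xi_{i1}$ be fair signs, independent of each other and of the $\zeta_{ij}$. Define
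\[
g_{ij}=x_{ij}\xi_{ij}\zeta_{ij},\qquad \xi_{i,j+1}=\operatorname{sign}(g_{i1}+\dots+g_{ij}),\qquad \eps_{ij}=\varphi^{-1}(g_{ij}).
\]
The direction of the skewness thus depends on the regressor and on the cumulated past score. Conditions \textbf{B1}--\textbf{B3} hold for every $s$. Reversing $\xi_{i1}$ reverses all the scores, so each $\xi_{ij}$ is a fair sign independent of $\zeta_{ij}$. Hence the errors are bounded and identically distributed, $\Sigma_i=\sigma^2I_m$, and $\E\psi(\eps_{ij})=1/2$.

\subsection{Results}

\begin{theorem}\label{th5}
Let $\vartheta=(2\tau-1)\{2\Prob(\zeta_{11}>0)-1\}$. In this design, as $n,m\to\infty$ at any relative rate,
\[
\sqrt m\,(\widehat\beta-\beta)\xrightarrow{p}-\frac83\sqrt{\frac2\pi}\,\frac{\vartheta\sigma}{2-\vartheta^2}.
\]
\end{theorem}

The matrices in the conditions of Barry et al.\ (2021) are the same here as for i.i.d.\ errors, and their Theorem~1 would give $\sqrt{nm}(\widehat\beta-\beta)\to\mathcal N(0,4\sigma^2)$. When $\vartheta\ne0$, this quantity in fact diverges. For example, $\tau=0.9$ and $\Prob(\zeta_{11}>0)=0.4$ give the limit $0.172\sigma$, which amounts to $0.086\sqrt n$ nominal standard errors. The mechanism resembles the bias in panel predictive regressions (Hjalmarsson, 2008), with the weight in the role of the persistent regressor. The forward estimator, with $s$ large enough, is centered and asymptotically normal in this design whenever $n\to\infty$ at most polynomially in $m$.

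\section{Conclusion}\label{s:con}

The mean is the only expectile for which a covariance bound lets a fixed-effects panel gain in rate from its cross-section. At other levels such a bound yields the rate $m^{-1/2}$, and ERFE has the best possible constant in the balanced binary design. A martingale condition restores nearly the rate of independent errors, provided that the within-transformation is carried out forward in time.

These results have limits. Theorem~\ref{th2} treats the individual effects as free parameters and, when $n/m\to\infty$, uses effects of growing range. Theorems~\ref{th3} and~\ref{th4} differ by a logarithmic factor. The regressors are strictly exogenous. Finally, the constants for the forward estimator grow with $s$ and $1/a$, and we have not studied its behavior in small samples.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Arellano, M., Higgins, A. and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

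Barry, A., Oualkacha, K. and Charpentier, A. (2021). Weighted asymmetric least squares regression with fixed-effects. arXiv:2108.04737.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{ICML}. arXiv:1712.06695.

Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82, 991--1030.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19, 1257--1272.

Galvao, A. F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics} 218, 178--215.

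Hahn, J. and Kuersteiner, G. (2011). Bias reduction for dynamic nonlinear panel models with fixed effects. \emph{Econometric Theory} 27, 1152--1191.

Hahn, J. and Newey, W. K. (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72, 1295--1319.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hjalmarsson, E. (2008). The Stambaugh bias in panel predictive regressions. \emph{Finance Research Letters} 5, 47--58.

Kato, K., Galvao, A. F. and Montes-Rojas, G. V. (2012). Asymptotics for panel quantile regression models with individual effects. \emph{Journal of Econometrics} 170, 76--91.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Khan, S. and Tamer, E. (2026). Identification in linear quantile panel models. arXiv:2609.10925.

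Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{ICML}.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.

Rosen, A. M. (2012). Set identification via quantile restrictions in short panels. \emph{Journal of Econometrics} 166, 127--137.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\par}

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary material\end{center}
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem1}}]
We treat a slightly more general recursion, which is needed again later. For arbitrary vectors $e_j$, let $R_{j_0}=0$ and
\begin{equation}\label{rec}
v_j=R_{j-1}G_j^{-1}u_j,\qquad f_j=e_j-(w_j/a)v_j,\qquad R_j=R_{j-1}+f_ju_j\T .
\end{equation}
Put $V_j=\operatorname{tr}(R_jG_j^{-1}R_j\T)$ and $\lambda_j=u_j\T G_j^{-1}u_j\le a^2/4$. Since $G_{j-1}=G_j+u_ju_j\T$, the Sherman--Morrison formula and $1\le w_j/a\le1/a$ give
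\begin{equation}\label{pot}
V_j-V_{j-1}=\frac{\norm{v_j}^2}{1+\lambda_j}+2v_j\T f_j+\lambda_j\norm{f_j}^2
\le-\tfrac12\norm{v_j}^2+2v_j\T e_j+2\lambda_j\norm{e_j}^2 .
\end{equation}
Use $2v_j\T e_j\le\norm{v_j}^2/4+4\norm{e_j}^2$ and sum over $j$. As $G_{j_1}=\gamma I$,
\begin{equation}\label{pot2}
\gamma^{-1}\norm{R_{j_1}}^2+\tfrac14\sum_j\norm{v_j}^2\le5\sum_j\norm{e_j}^2 .
\end{equation}
Algorithm~\ref{alg1} is the case $e_j=(w_j-d)\bar z_j$, with $z_j=\bar z_j-v_j/a$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
Let $\Pi_*$ and $\Pi_Z$ be the orthogonal projections on the column spaces of $X^*$ and $Z$. Then $\Pi=\Pi_*+\Pi_Z$ projects on the column space $\mathcal V$ of $[X,Z]$. Let $\Delta=X(\widehat\beta-\beta)+Z(\widehat\alpha-\alpha)\in\mathcal V$. Coordinatewise, $\varphi(\eps-\Delta)=g-W\Delta$ for a diagonal matrix $W$ with entries in $[a,1-a]$. The first-order condition is therefore $\Pi W\Delta=\Pi g$.

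The restriction $\mathcal W$ of $\Pi W$ to $\mathcal V$ is symmetric with spectrum in $[a,1-a]$. So $\mathcal W^{-1}$ has operator norm at most $1/a$, and $\mathcal W^{-1}-k_\tau I$ has operator norm at most $c_\tau$. As in the proof of Wielandt's inequality, we use $\Pi_*\Pi_Z=0$ to write
\[
X^*(\widehat\beta-\beta)=\Pi_*\Delta=\Pi_*\mathcal W^{-1}\Pi_*g+\Pi_*(\mathcal W^{-1}-k_\tau I)\Pi_Zg .
\]
Thus $\sqrt{nm}\norm{\widehat\beta-\beta}_Q\le\norm{\Pi_*g}/a+c_\tau\norm{\Pi_Zg}$. By \textbf{A1}, $\E\norm{\Pi_*g}^2\le p\sigma^2$ and $\E\norm{\Pi_Zg}^2\le n\sigma^2$. Minkowski's inequality finishes the proof. We also record that
\begin{equation}\label{fit}
\E\norm\Delta^2\le(n+p)\sigma^2/a^2 .\qedhere
\end{equation}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
\textbf{Part 1: the two laws.} Subjects are generated independently, and we omit $i$. Let $\bar t$ be the midrange of the numbers $x_j\T\delta$, and let $t_j=x_j\T\delta-\bar t$. In Part 2 we choose constants $\theta\in(0,1)$, $\sigma_m$, $\sigma_1$ and $v\ge0$ such that
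\begin{equation}\label{cons}
|t_j|\le\theta c_\tau\sigma_m,\qquad 0<\sigma_m\le\sigma/\sqrt m,\qquad \sigma_1\ge v,\qquad \sigma_1>4\sigma_m/a .
\end{equation}
Let $\xi$ be a fair sign. Independently, let $\chi$ be uniform among the vectors of $\{-1,1\}^m$ with $|\sum_j\chi_j|\le1$. Then $\E\chi_j=0$ and $\E\chi_j\chi_k=-1/m'$ for $j\ne k$, where $m'=m-1$ for even $m$ and $m'=m$ for odd $m$. Define
\[
\Delta_j=t_j+\xi k_\tau\sigma_m,\qquad D_j=(k_\tau+\xi t_j/\sigma_m)^{-1},\qquad\text{so that}\quad D_j\Delta_j=\xi\sigma_m .
\]
By \eqref{cons}, $D_j$ lies in a compact subinterval of $(a,1-a)$. Hence $D_j=\tau\varpi_j+(1-\tau)(1-\varpi_j)$ for some $\varpi_j\in[\varpi_0,1-\varpi_0]$, where $\varpi_0>0$ depends only on $\tau$ and $\theta$.

Let the $Y_j$ be i.i.d., independent of $(\xi,\chi)$, with mean one and a fixed infinitely differentiable density supported in $[1/2,3/2]$. Given $(\xi,\chi)$ and the $Y_j$, draw independently
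\[
\zeta_j=\begin{cases}(\sigma_1+v\chi_j/2)\,Y_j/\varpi_j&\text{with probability }\varpi_j,\\
-(\sigma_1-v\chi_j/2)\,Y_j/(1-\varpi_j)&\text{with probability }1-\varpi_j.\end{cases}
\]
The two sets of errors are $\eps_j^\pm=\varphi^{-1}(\zeta_j)\mp\Delta_j$. Since $|\varphi^{-1}(\zeta_j)|\ge\sigma_1/4>\sigma_m/a\ge|\Delta_j|$, both have the sign of $\zeta_j$. Therefore
\[
g_j^\pm=\zeta_j\mp\psi(\zeta_j)\Delta_j,\qquad |g_j^\pm|\le3\sigma_1/\varpi_0,\qquad \E(g_j^\pm\mid\xi,\chi)=v\chi_j\mp\xi\sigma_m .
\]
It follows that $\E g_j^\pm=0$. By conditional independence, $\E g_j^\pm g_k^\pm=\sigma_m^2-v^2/m'$ for $j\neq k$.

\textbf{Part 2: the constants.} In case (i), take $v=0$, $\sigma_m=(1-\eta/2)\sigma/\sqrt m$ and $\theta=(1-\eta)/(1-\eta/2)$. The largest eigenvalue of $\Sigma_i$ is at most $m\sigma_m^2+9\sigma_1^2/\varpi_0^2$. This is at most $\sigma^2$ when $\sigma_1$ is a small fixed multiple of $\sigma$. Then \eqref{cons} holds for $m\ge m_0$.

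In case (ii), take $\theta=1/2$, $\sigma_1=\varpi_0\sigma/3$, $\sigma_m=a\sigma_1/(4\sqrt m)$, $v=\sigma_m\sqrt{m'}$ and $c'=a\varpi_0c_\tau/24$. Then \eqref{cons} holds, and $\Sigma_i$ is diagonal with entries at most $\sigma^2$.

In both cases $\sigma_1$ does not depend on $n$ or $m$. The conditional density of $\eps_j^\pm$ given the past is a mixture of affine images of the density of $Y_j$, with scales bounded above and below. This gives the asserted smoothness.

\textbf{Part 3: comparison of the two models.} Under the slope $\beta\pm\delta$, take $\alpha=\mp\bar t+\alpha'$, where $\alpha'$ is independent of the errors and has density $H^{-1}\cos^2(\pi u/2H)$ on $[-H,H]$. Then
\[
y_j=x_j\T\beta+\varphi^{-1}(\zeta_j)+(\alpha'\mp\xi k_\tau\sigma_m).
\]
Given $(\xi,\zeta)$, the models differ only by a shift of size $2k_\tau\sigma_m$ in $\alpha'$. The square root of the density of $\alpha'$ has a derivative of $L^2$ norm $\pi/(2H)$. So the two root densities are within $\pi k_\tau\sigma_m/H$ in $L^2$. This distance bounds total variation, and its square is subadditive over independent subjects. The two laws of the full sample are thus within total variation $\epsilon=\pi k_\tau\sigma H^{-1}\sqrt{n/m}$.

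For every value of $\tilde\beta$, its distances to $\beta+\delta$ and $\beta-\delta$ sum to at least $2\norm\delta$, and one of them is at least $\norm\delta$. Integrate against the minimum of the two sample densities. The two expected errors sum to at least $2\norm\delta(1-\epsilon)$, and the two probabilities sum to at least $1-\epsilon$. A supremum over $\alpha$ is at least the prior average, which proves the restricted bounds. Letting $H\to\infty$ proves the others.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor1}}]
Here $Q=1$ and $\operatorname{osc}(\delta)=|\delta|$. Combine Theorem~\ref{th1} with Theorem~\ref{th2}(i), and let $\eta\downarrow0$.
\end{proof}

The proof of Theorem~\ref{th3} rests on the following expansion. Constants $C$ depend only on $\tau,p,s,\kappa$, the constants in \textbf{B1}--\textbf{B3}, and $C_0$.

\begin{lemma}\label{lem2}
Assume \textbf{B1}--\textbf{B3}. For large $m$, nonrandom $d\in[a,1-a]$ and nonrandom $b$ with $\norm{b-\beta}\le C_0h$,
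\[
d\,T_i(b,d)=\sum_{j\in\cB_0}z_{ij}g_{ij}+dQ_i(\beta-b)+\varrho_i,
\]
where $\E\norm{\varrho_i}^2\le C$ and $\norm{\E\varrho_i}\le C(h^s+\norm{b-\beta}/h)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem2}}]
We omit $i$. Write $O_*(x)$ for a variable whose $L^q$ norm is at most $C_qx$ for every finite $q$. For polynomials this applies to each coefficient. By H\"older's inequality these orders multiply.

Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that martingale differences $X_j$ satisfy, for $q\ge2$,
\[
\E\Big|\sum X_j\Big|^q\le C_q\Big\{\E\Big(\sum\E_{j-1}X_j^2\Big)^{q/2}+\sum\E|X_j|^q\Big\}.
\]
On every block the $z_j$ are predictable, and Lemma~\ref{lem1} gives $\sum\norm{z_j}^2\le Cm$ and $\sum\norm{z_j}\le Cm$ on every path. Hence $\sum z_jX_j$ and $\sum\norm{z_j}X_j$ are $O_*(\sqrt m)$ whenever the $X_j$ have bounded conditional moments of all orders.

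\textbf{Part 1: one period.} Define
\[
t_j=\{\alpha+x_j\T(\beta-b)-\tilde\alpha\}/h,\qquad t_*=\{\alpha+\bar x\T(\beta-b)-\tilde\alpha\}/h,\qquad\Gamma=1+|t_*| .
\]
These are functions of the errors in the pilot block. We have $\tilde\eps_j=\eps_j+ht_j$, and $t_j-t_*=\dot x_j\T(\beta-b)/h$ is bounded. Also $|\tilde\alpha-\alpha|\le|\sum_{j\le\ell}g_j|/(a\ell)+M\norm{b-\beta}$, so $\Gamma=O_*(1)$.

If $\psi(u)\ne\psi(u-v)$, then $|u|+|u-v|=|v|$. Therefore
\begin{equation}\label{kink}
|\varphi(u-v)-\psi(u)(u-v)|\le|v|\,\mathbf 1(|u|\le|v|).
\end{equation}
Let $I_j=\mathbf 1\{|\tilde\eps_j|\le h(r+|t_j|)\}$. Applying \eqref{kink} at the interpolation nodes gives
\begin{equation}\label{P}
P_j(t)=w_j(\tilde\eps_j-ht)+hK_j(t),
\end{equation}
where $K_j$ has degree at most $r$, $K_j(0)=0$, and its coefficients are bounded by $CI_j$. By \textbf{B2}, $\E_{j-1}I_j\le Ch\Gamma$. Splitting $I_j$ into its conditional mean and a martingale difference, we obtain on every block
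\begin{equation}\label{count}
h\sum\norm{z_j}I_j=O_*(1).
\end{equation}

Define $\omega_j$ by
\begin{equation}\label{Pstar}
P_j(t_*)=g_j+w_j\dot x_j\T(\beta-b)+\omega_j .
\end{equation}
We claim that
\begin{equation}\label{om}
|\omega_j|\le Ch\Gamma^rI_j,\qquad|\E_{j-1}\omega_j|\le C\Gamma^{2r+1}(h^{2+s}+h\norm{b-\beta}).
\end{equation}
By \eqref{P}, $\omega_j=w_j\eps_j-g_j+hK_j(t_*)$, so the first bound follows from \eqref{kink}. For the second, write
\[
\omega_j=P_j(t_j)-g_j+h\{K_j(t_*)-K_j(t_j)\}.
\]
The last term is at most $C\Gamma^{r-1}\norm{b-\beta}I_j$ in absolute value, and $\E_{j-1}g_j=0$. It remains to bound $\E_{j-1}P_j(t_j)$.

Let $\Phi_j(v)=\E_{j-1}\varphi(\eps_j-v)$. Then $\Phi_j(0)=0$, and $\Phi_j''$ is $2\tau-1$ times the conditional density. By \textbf{B2}, $\Phi_j$ differs from its Taylor polynomial of degree $r$ at zero by at most $C|v|^{2+s}$. Now $\E_{j-1}P_j$ interpolates $t\mapsto\Phi_j\{h(t-t_j)\}$ at $0,\dots,r$. Interpolation reproduces the Taylor part, which vanishes at $t=t_j$. The remainder is at most $C(h\Gamma)^{2+s}$ at each node, and each Lagrange basis polynomial is at most $C\Gamma^r$ at $t_j$. Hence $|\E_{j-1}P_j(t_j)|\le Ch^{2+s}\Gamma^{r+2+s}$. Since $s\le r-1$, this proves \eqref{om}.

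\textbf{Part 2: the main block.} Lemma~\ref{lem1} gives, on every path,
\[
\sum_{\cB_0}w_jz_j=O(\sqrt m),\qquad\sum_{\cB_0}w_jz_j\dot x_j\T=dQ_i+O(\sqrt m).
\]
By \eqref{count}--\eqref{om}, $F_0(t_*)$ equals $\sum z_jg_j+dQ_i(\beta-b)$ plus a remainder that is $O_*(1)$ and has mean of norm at most $C(h^s+\norm{b-\beta}/h)$. By \eqref{P} and \eqref{count},
\[
\nabla F_0=-h\sum w_jz_j+h\sum z_j\nabla K_j=O_*(1),
\]
and this polynomial has degree at most $r-1$.

\textbf{Part 3: the later blocks.} By \eqref{count}--\eqref{om}, $N_l(t_*)=O_*(1)$, and
\begin{equation}\label{Nmean}
\big|\E\{N_l(t_*)\mid\text{errors before }\cB_l\}\big|\le C\Gamma^{2r+1}(h^{1+s}+\norm{b-\beta}/h).
\end{equation}
Lemma~\ref{lem1} gives $\sum_{\cB_l}w_jz_j=d\ell+O(\sqrt m)$. So \eqref{P} and \eqref{count} yield
\[
N_l(t)=A_l-t+htE_l(t),
\]
where $E_l=O_*(1)$ has degree at most $r-1$. Evaluating at $t_*$ shows that $A_l=O_*(1)$. Step 3 of Algorithm~\ref{alg2} now reads $F_l(t)=F_{l-1}(0)+\{A_l+htE_l(t)\}\nabla F_{l-1}(t)$, whence
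\[
\nabla F_l=A_l\nabla(\nabla F_{l-1})+hE_l\nabla F_{l-1}.
\]
In particular, every $\nabla F_l$ is $O_*(1)$. The first operation on the right lowers the degree by one and annihilates constants. The second raises it by at most $r-1$ and carries a factor $h$. Expand $\nabla F_J$ into $2^J$ terms. A term that uses the second operation $\nu$ times has degree at most
\[
(r-1)(\nu+1)-(J-\nu)=r\nu-(r-1)^2 .
\]
It therefore vanishes unless $\nu\ge r-1\ge s$, and so $\nabla F_J=O_*(h^s)$. Finally,
\[
F_J(0)=F_0(t_*)+\sum_{l=1}^JN_l(t_*)\nabla F_{l-1}(t_*)-t_*\nabla F_J(t_*).
\]
Each term of the sum is $O_*(1)$. Its mean is controlled by \eqref{Nmean}, because $\nabla F_{l-1}(t_*)$ depends only on the errors before $\cB_l$. The last term is $O_*(h^s)$. Together with Part 2, this proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
\textbf{Part 1: the rate.} Let $d^\circ=(nm)^{-1}\sum_{ij}\E\psi(\eps_{ij})$. With $\Delta$ as in \eqref{fit},
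\[
|\psi(\eps_{ij}-\Delta_{ij})-\psi(\eps_{ij})|\le\mathbf 1(|\eps_{ij}|\le m^{-1/3})+m^{2/3}\Delta_{ij}^2 .
\]
By \textbf{B2}, \eqref{fit} and independence across subjects, $\widehat d-d^\circ=O_p(n^{-1/2}+m^{-1/3})$.

For nonrandom $(b,d)$ as in Lemma~\ref{lem2}, independence across subjects gives
\begin{equation}\label{step}
\Big(\E\big\lVert b+Q_\bullet^{-1}\textstyle\sum_iT_i(b,d)-\beta\big\rVert^2\Big)^{1/2}\le C\{(nm)^{-1/2}+h^{2+s}+h\norm{b-\beta}\}.
\end{equation}
Suppose that $\beta^{(k-1)}-\beta=O_p\{h^k+(nm)^{-1/2}\}$. This holds for $k=1$ by Theorem~\ref{th1}, since $nmQ\succeq Q_\bullet$. With probability arbitrarily close to one, $(b_k,\widehat d)$ lies within a bounded number of grid steps of $(\beta,d^\circ)$. It then belongs to a nonrandom set of bounded cardinality. Applying \eqref{step} to each member of this set gives
\[
\beta^{(k)}-\beta=O_p\{(nm)^{-1/2}+h^{2+s}+h^{k+1}\}.
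\]
Since $r<2+s\le r+1$, the induction continues up to $k=r$ and proves (i).

\textbf{Part 2: a linear representation.} By the same device, it suffices to study nonrandom pairs with $\norm{b-\beta}\le C\{h^r+(nm)^{-1/2}\}$ and $d-d^\circ\to0$. Lemma~\ref{lem2} and $n=o(m^{1+s})$ give
\[
\sum_i\varrho_i=O_p(\sqrt n+nh^s)=o_p(\sqrt{nm}),\qquad\sum_i\norm{\varrho_i}^2=O_p(n).
\]
Let $z_j^\circ$ and $R_j^\circ$ be the output of Algorithm~\ref{alg1} on $\cB_0$ for the weights $w_j^\circ=\psi(\eps_j)$ and the nominal weight $d^\circ$. Put $U_i=\sum_{\cB_0}z_{ij}^\circ g_{ij}/d^\circ$, which does not depend on $(b,d)$. The difference $R_j-R_j^\circ$ follows \eqref{rec} with
\[
e_j=(w_j-w_j^\circ)z_j^\circ-(d-d^\circ)\dot x_j,\qquad v_j=-a(z_j-z_j^\circ).
\]
We have $|w_j-w_j^\circ|\le I_j$, $\E_{j-1}I_j\le Ch\Gamma$ and $\sum\norm{z_j^\circ}^2\le Cm$. So \eqref{pot2} gives
\[
\E\sum_j\norm{z_j-z_j^\circ}^2\le Cm\{h+(d-d^\circ)^2\}=o(m).
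\]
The sums $\sum_j(z_{ij}/d-z_{ij}^\circ/d^\circ)g_{ij}$ are therefore independent and centered, with second moments $o(m)$ uniformly in $i$. Returning to the random pair, we obtain
\begin{equation}\label{lin}
T_i(b_r,\widehat d)=U_i+Q_i(\beta-b_r)+\varrho_i',\qquad
\sum_i\varrho_i'=o_p(\sqrt{nm}),\qquad\sum_i\norm{\varrho_i'}^2=o_p(nm).
\end{equation}
In particular, $\check\beta-\beta=Q_\bullet^{-1}\sum_iU_i+o_p\{(nm)^{-1/2}\}$.

\textbf{Part 3: normality.} The $U_i$ are independent and centered, and $\E\norm{U_i}^4\le Cm^2$. Let $\Omega=(nm)^{-1}\sum_i\operatorname{Var}U_i$, which is bounded. For a unit vector $v$ and large $m$, Lemma~\ref{lem1} and \textbf{B3} give
\[
\sum_i\sum_{j\in\cB_0}w_{ij}^\circ(v\T z_{ij}^\circ)(v\T\dot x_{ij})\ge a\lambda_0nm-Cn\sqrt m\ge a\lambda_0nm/2 .
\]
By the Cauchy--Schwarz inequality, $\sum_{ij}(v\T z_{ij}^\circ)^2\ge nm/C$ on every path. With \textbf{B1}, this bounds the eigenvalues of $\Omega$ away from zero. Lyapunov's theorem gives $(nm\Omega)^{-1/2}\sum_iU_i\xrightarrow{d}\mathcal N(0,I_p)$, and Chebyshev's inequality gives $(nm)^{-1}\sum_iU_iU_i\T-\Omega\xrightarrow{p}0$.

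By \eqref{lin}, $\widehat U_i-U_i=\varrho_i'-Q_i(\check\beta-\beta)$, so $\sum_i\norm{\widehat U_i-U_i}^2=o_p(nm)+O_p(m)=o_p(nm)$. Thus $(nm)^{-1}\sum_i\widehat U_i\widehat U_i\T-\Omega\xrightarrow{p}0$, and (ii) follows.

\textbf{Part 4: constant mean weight.} Under the condition of (iii), $R_j^\circ$ follows \eqref{rec} with the martingale differences $e_j=(w_j^\circ-d^\circ)\dot x_j$. The term $v_j\T e_j$ in \eqref{pot} then has mean zero. Hence
\[
\E\sum_j\norm{z_j^\circ-\dot x_j}^2\le C\sum_j\lambda_j\le2C\sum_j\log(1+\lambda_j)=2C\log\frac{\det G_{j_0}}{\det G_{j_1}}=O(\log m).
\]
Replacing $z_{ij}^\circ$ by $\dot x_{ij}$ changes $\sum_iU_i$ by $O_p(\sqrt{n\log m})$, which proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th4}}]
It suffices to obtain each of the two terms separately. For each, we exhibit two slopes whose sample laws are within total variation $1/3$, and conclude as in Part 3 of the proof of Theorem~\ref{th2}. Let $f_0$ be the normal density with variance one and $\tau$-expectile zero. Errors with density $f_0$, $\alpha=0$, and slopes a small multiple of $(nm)^{-1/2}$ apart give the first term.

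For the second term we use an oscillating perturbation, as is usual in deconvolution (Fan, 1991). For large $\omega$, let
\[
f_\pm(u)\propto f_0(u)\{1\pm\tfrac12\omega^{-s}\cos\omega u\}.
\]
These densities have moments and H\"older norms of order $s$ bounded uniformly in $\omega$, and variances bounded away from zero. The derivative of $\varphi f_0$ jumps by $(2\tau-1)f_0(0)$ at zero. Two integrations by parts and the Riemann--Lebesgue lemma give
\[
\int\varphi(u)f_0(u)\cos(\omega u)\,du=-(2\tau-1)f_0(0)\,\omega^{-2}+o(\omega^{-2}).
\]
So the $\tau$-expectiles $\beta_\pm$ of $f_\pm$ have opposite signs and are of exact order $\omega^{-2-s}$.

In model $\pm$, let the $y_{ij}-\alpha_i$ be independent, with density $f_0$ for odd $j$ and $f_\pm$ for even $j$. Then \textbf{B1}--\textbf{B3} hold with slope $\beta_\pm$. Draw the $\alpha_i$ independently from the lattice $\Lambda_\pm=\{\alpha:\cos\omega\alpha=\pm1\}$, with masses proportional to $e^{-\alpha^2/2}$. On $\Lambda_\pm$ we have $\pm\cos\omega(y-\alpha)=\cos\omega y$. The density of one subject is therefore proportional to
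\[
\prod_{j\text{ even}}\{1+\tfrac12\omega^{-s}\cos\omega y_j\}\ \sum_{\alpha\in\Lambda_\pm}e^{-\alpha^2/2}\prod_{j=1}^mf_0(y_j-\alpha).
\]
As a function of $\alpha$, the summand is proportional to a normal density of variance $1/(m+1)$. By Poisson summation, the sum equals $\omega/(2\pi)$ times the integral over $\alpha$, multiplied by $1+O(e^{-\omega^2/(2m+2)})$. This holds uniformly in $y$ once $\omega^2\ge2m+2$. The integral is the same in both models. After normalization, the laws of the $n$ subjects are thus within total variation $Cne^{-\omega^2/(2m+2)}$. Take $\omega^2=(2m+2)\log(C'n)$, with $C'$ a large constant.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th5}}]
Fix $t\in\mathbb R$ and consider one subject. Let $S_j=g_1+\dots+g_j$. Let $A$ solve $\sum_j\varphi(\eps_j-htx_j-hA)=0$, and define the profiled score
\[
\Psi(t)=h\sum_jx_j\varphi(\eps_j-htx_j-hA).
\]
We have $|A|\le h|S_m|/a+|t|$ and $|\Psi(t)|\le h|\sum x_jg_j|+|t|+|A|$. Both are bounded in $L^2$, uniformly in $m$.

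The errors are bounded away from zero. So, with probability tending to one, every $\eps_j-htx_j-hA$ has the sign of $\eps_j$. Let $W_0$ and $W_1$ be the time averages of $\psi(\eps_j)$ and $x_j\psi(\eps_j)$. On that event $A=(hS_m-tW_1)/W_0$, and
\[
\Psi(t)=h\sum_jx_jg_j-\frac{W_1}{W_0}\,hS_m-t\Big(W_0-\frac{W_1^2}{W_0}\Big).
\]

Given $\xi_1$ and the past, $\psi(\eps_j)$ has mean $(1+\vartheta x_j\xi_j)/2$. The martingale $S_j$ has bounded increments of conditional variance $\sigma^2$. By the martingale invariance principle (Hall and Heyde, 1980, Chapter 4), $hS_{\lfloor m\cdot\rfloor}/\sigma$ converges to a Brownian motion $B$. In particular $\Prob(\xi_{j+1}\ne\xi_j)\to0$ as $j\to\infty$. Since $x_j$ alternates, $m^{-1}\sum x_j\xi_j\to0$ in probability. Writing $\bar\xi=m^{-1}\sum\xi_j$, we get $W_0=1/2+o_p(1)$ and $W_1=\vartheta\bar\xi/2+o_p(1)$. Hence
\[
\Psi(t)=h\sum_jx_jg_j-\vartheta\bar\xi\,hS_m-\tfrac t2(1-\vartheta^2\bar\xi^2)+o_p(1).
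\]
The remainder is bounded in $L^2$, so its mean tends to zero.

By the martingale property, $\E\xi_jS_m=\E|S_{j-1}|$, which is asymptotic to $\sigma\sqrt{2j/\pi}$. Thus $\E(\bar\xi\,hS_m)\to\frac23\sigma\sqrt{2/\pi}$. Also $\bar\xi$ converges in law to $\int_0^1\operatorname{sign}B(u)\,du$, whose second moment is $1/2$ by the arcsine law. Therefore
\[
\E\Psi(t)\longrightarrow-\frac23\sqrt{\frac2\pi}\,\vartheta\sigma-\frac t4(2-\vartheta^2).
\]

The average of $\Psi(t)$ over the $n$ subjects has variance $O(1/n)$, so it converges in probability to the same limit. By strict convexity of the profiled loss, this average is decreasing in $t$ and vanishes at $t=\sqrt m(\widehat\beta-\beta)$. Its root therefore converges in probability to the root of the limit, which is the stated constant.
\end{proof}

\end{document}
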